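# HIVE: Hidden-View Estimation for Confounder-Aware Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounder-aware aggregation treats the scores of $p$ judges as a Gaussian mixture whose states combine true quality with a confounder. The recovery theorem for CARE (Zhao et al., 2026) assumes that the judges have been correctly split into three conditionally independent views. We remove this assumption. If three such views merely exist, a polynomial-time algorithm recovers the mixture from $n=p^{1+o(1)}$ items. It needs no sparsity, no incoherence and no minimum edge strength. The errors are of order $\sqrt{p/n}$ for the means and $1/\sqrt n$ for the weights, and both are optimal at fixed conditioning. When the signal is spread across judges, $O(p)$ items suffice. With only two hidden views, we show that low-degree polynomial tests need about $p^k$ items for a $k$-state mixture.

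## 1 Introduction

Panels of LLM judges make correlated mistakes. CARE (Zhao et al., 2026) accounts for this by fitting a mixture whose latent state records both quality and a confounder. Its tensor estimator comes with a sample complexity that is nearly linear in the number of judges.

That guarantee is conditional. The estimator needs three groups of judges, called views, that are independent given the latent state, and the analysis assumes that a preliminary step returns the true groups. The preliminary step is a sparse-plus-low-rank decomposition. Known guarantees for it require a sparse dependence graph, strong edges and incoherent loadings. Judges that share a base model may instead depend on one another densely, through many individually weak correlations.

We introduce HIVE (Hidden-View Estimation), which uses the existence of the views without ever estimating them.

**Summary of Contributions.**

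1. We recover the mixture in polynomial time from $p^{1+o(1)}$ items when the views are unknown and the covariance inside each view is arbitrary (Theorem 4.4).
2. We remove the factor $\log p$ from the error of the means and all dependence on $p$ from the error of the weights. The means may be linearly dependent.
3. We reduce the sample size to $O(p)$ when the signal is spread out or two views are given. In these cases approximate independence is enough (Theorem 4.5).
4. We prove a low-degree lower bound for two hidden views (Theorem 4.6), which indicates that the third view is needed.

## 2 Background and Overview

**The CARE tensor guarantee.** Zhao et al. (2026, Theorem 4.3) consider four states, noise level $\sigma$ and a tensor spectral gap $\delta$. For $n\gtrsim\sigma^6\delta^{-2}\pi_{\min}^{-2}\,p\log(p/\varepsilon)$, they state that with probability $1-\varepsilon$,

$$\max_s\|\hat\mu_s-\mu_s\|\lesssim\frac{\sigma^3}{\delta}\sqrt{\frac{p\log(p/\varepsilon)}n},\qquad \max_s|\hat\pi_s-\pi_s|\lesssim\sqrt{\frac{p\log(p/\varepsilon)}n}.$$

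Correct recovery of the partition is condition (A5) in their Appendix D.

**Why the partition matters.** Between two views, the covariance of the scores has low rank, and its singular vectors reveal the signal. Without the partition, we do not know which entries belong to this block. For a signal of constant norm those entries may have size $1/p$, while the sampling error of an entry is $n^{-1/2}$. Examining entries one at a time therefore takes $n\gtrsim p^2$.

## 3 HIVE: Hidden-View Estimation

### 3.1 Framework Setup

We observe $n$ independent copies of

$$J=\mu_Z+\xi\in\mathbb R^p,\qquad \Pr(Z=s)=\pi_s\quad(s\in[k]),\qquad \xi\sim\mathcal N(0,\Sigma)\text{ independent of }Z.$$

The number of states $k\ge2$ is fixed, and CARE has $k=4$. Put $L=\mathrm{Cov}(\mu_Z)$ and $\Gamma=\mathrm{Cov}(J)=\Sigma+L$. The range $\mathcal U$ of $L$ is the span of the differences $\mu_s-\mu_{s'}$. It has dimension $r<k$.

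**Assumption 3.1.** The following hold for known $\sigma>0$ and $B\ge2$.

- **(H1) Hidden views.** $\Sigma$ is block diagonal with respect to an unknown partition $[p]=G_1\cup G_2\cup G_3$.
- **(H2) Conditioning.** $\|\Sigma\|_{\rm op}\le\sigma^2$, $\pi_s\ge1/B$, and $\sigma/B\le\|\mu_s-\mu_{s'}\|\le B\sigma$ for $s\ne s'$. The nonzero eigenvalues of $L$ are at least $\sigma^2/B$.
- **(H3) Informative views.** $\|u_G\|\ge\|u\|/B$ for every $u\in\mathcal U$ and every view $G$.

The tensor power method used by CARE requires linearly independent means in each view. This implies (H2) and (H3). Indeed, let $s_0$ be the least singular value of the per-view mean matrices, and let $\Delta$ be the diameter of the means. Writing $u=\sum c_s\mu_s$ with $\sum c_s=0$ gives

$$s_0\|c\|\le\|u_G\|\le\|u\|\le\sqrt k\,\Delta\|c\|,\qquad u^\top Lu\ge\pi_{\min}s_0^2\|u\|^2.$$

Assumption 3.1 also allows additive effects $\mu_{qc}=\mu+qa+cb$, for which the four means are linearly dependent.

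**Goals and Challenges.** We estimate $(\mu_s,\pi_s)$ up to a permutation of the states. As in CARE, naming the high-quality states takes side information. There are three difficulties:

- **C1:** the signal may sit on a small unknown set of judges.
- **C2:** we do not know which covariance entries cross views.
- **C3:** within-view entries can cancel the signal.

### 3.2 HIVE Algorithm

HIVE looks for *probes*, which are directions along which the means differ. One probe that separates all the states reduces the problem to a scalar mixture. Appendix A specifies the steps.

> **Algorithm 1: HIVE**
>
> 1. **Localize (C1).** Repeatedly denoise the covariance and mask pairs of judges that a random walk finds well connected. Record candidate weightings $\omega$ of the judges.
> 2. **Denoise across views (C2).** For each $\omega$, solve a semidefinite program for a broad entrywise mask under which the covariance is nearly low rank.
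> 3. **Vote (C3).** Take the signs of random combinations of a few denoised rows. These are the probes.
> 4. **Lift.** Select a probe by scalar moment matching, and recover the means from correlations with it.
> 5. **Refine.** Repeat Step 4 on fresh data, using the estimated mean differences as probes.

## 4 Theoretical Analysis

We first give guarantees for localization, voting and lifting. We then combine them into sample complexity bounds, and end with the case of two views. The proofs are in Appendix B.

**Notation and setup.** Constants $C$ depend only on $k$ and may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm and $\circ$ is the entrywise product. Set

$$\Lambda=Be^{\sqrt{\log p}},\qquad t=\log(2/\varepsilon).$$

In the propositions and proofs we rescale so that $\sigma=1$.

Call a probability vector $\omega$ on $[p]$ *$\alpha$-adapted* if

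$$\sum_{j\in G}\sqrt{\omega_j}\,|u_j|\ge\alpha\|u\|\qquad\text{for all }u\in\mathcal U\text{ and all three views }G.$$

Such a weighting can be found from second moments alone.

**Proposition 4.1 (Localization).** *Under Assumption 3.1, Step 1 uses $\Lambda^Cp$ samples and returns at most $(p\Lambda)^C$ weightings. With probability at least $9/10$, one of them is $\Lambda^{-C}$-adapted.*

An adapted weighting turns operator-norm accuracy into useful probes.

**Proposition 4.2 (Probes).** *Assume (H2), and let $\omega$ be $\alpha$-adapted. Suppose $\|(\hat\Gamma-L)_{G,G^c}\|\le(\alpha/B)^C$ for each view $G$. Then Steps 2 and 3 produce a random unit vector $v$ such that, for each $s\ne s'$,*

$$\Pr\big(\langle v,\mu_s-\mu_{s'}\rangle\ge\alpha/(2B)\big)\ge(\alpha/B)^C.$$

Call a list $\mathcal P$ of unit vectors *$D$-separating* if for each $s\neq s'$ it contains some $v$ with $|\langle v,\mu_s-\mu_{s'}\rangle|\ge1/D$.

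**Proposition 4.3 (Lifting).** *Assume (H2). Let $\mathcal P$ be $D$-separating with $D\ge B$, and put $t'=\log(2|\mathcal P|/\varepsilon)$. Given $n\ge D^C(p+t')$ fresh samples, Step 4 achieves, with probability $1-\varepsilon$ and up to a permutation,*

$$\max_s\|\hat\mu_s-\mu_s\|\le D^C\sqrt{(p+t')/n},\qquad\max_s|\hat\pi_s-\pi_s|\le D^C\sqrt{t'/n}.$$

Together these give the main result.

**Theorem 4.4 (Sample complexity with hidden views).** *Under Assumption 3.1, suppose*

$$n\ge B^Ce^{C\sqrt{\log p}}\;p\log(2/\varepsilon).$$

*Then HIVE runs in time $(np)^C$. With probability at least $1-\varepsilon$, up to a permutation of the states,*

$$\max_s\|\hat\mu_s-\mu_s\|\le\sigma B^C\sqrt{\frac{p+\log(2/\varepsilon)}n},\qquad \max_s|\hat\pi_s-\pi_s|\le B^C\sqrt{\frac{\log(2/\varepsilon)}n}.\tag{1}$$

The dependence on $n$ and $p$ in (1) cannot be improved. With the states revealed and $\Sigma=\sigma^2I$, a common shift of the means is a $p$-dimensional Gaussian location parameter, and each weight is a binomial proportion.

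The factor $e^{C\sqrt{\log p}}$ comes only from localization, which can be skipped in two cases.

**Theorem 4.5 (Linear sample size).** *Under Assumption 3.1, the bounds (1) are attained in polynomial time from $n\ge B^C(p+\log(2/\varepsilon))$ samples if either*

1. *the signal is spread, meaning $\|u_G\|_1\ge\sqrt p\,\|u\|/B$ for all $u\in\mathcal U$ and all views $G$; or*
2. *two views are given, in which case no third view is needed.*

*In both cases (H1) can be weakened to $\|\Sigma_{G,G^c}\|\le\sigma^2B^{-C}$ for each view $G$.*

Case 2 contains the setting of the CARE theorem. It also shows that two known views suffice. Two hidden views behave differently.

**Theorem 4.6 (Two hidden views).** *Let $p$ be even. There is a prior on $k$-state mixtures that satisfy Assumption 3.1 and the spread condition with two views in place of three, with $\sigma=1$ and $B$ depending only on $k$, such that the following holds.*

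*All these mixtures have mean zero and the same covariance $\Gamma_0$. Let $\mathbb E_1$ refer to $n$ samples from a mixture drawn from the prior, and $\mathbb E_0$ to $n$ samples from $\mathcal N(0,\Gamma_0)$. If $\vartheta:=CnD^{k-1}/p^k\le1/2$, then every polynomial $F$ of degree at most $D$ satisfies*

$$(\mathbb E_1F-\mathbb E_0F)^2\le2\vartheta\,\mathrm{Var}_0(F).$$

For four states, tests of polylogarithmic degree thus need $p^4$ items, up to logarithms, even to detect the mixture. The means in this example are collinear. A low-degree bound is evidence of computational hardness, and is not a lower bound for all algorithms.

## 5 Related Work

**Multi-view models and dependent judges.** Tensor methods for multi-view mixtures take the views as given (Anandkumar et al., 2012, 2014). Methods that learn the dependence assume a sparse graph (Chandrasekaran et al., 2012; Varma et al., 2019) or one latent variable per group (Jaffe et al., 2016). We know of no earlier polynomial-time guarantee at nearly linear sample size for unknown views with arbitrary internal covariance.

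**Gaussian mixtures.** Doss et al. (2023) obtain optimal rates when the covariance is known. For an unknown shared covariance, Bui (2026) finds the separation-free minimax rate with a computationally unrestricted estimator. Nguyen et al. (2026) give separation-dependent rates in fixed dimension. Efficient algorithms for an unstructured covariance appear to need superlinear sample sizes (Diakonikolas et al., 2017; Davis et al., 2021).

**Techniques.** Several ingredients come from earlier work.

- Lifting a scalar fit to many dimensions goes back to Lindsay and Basak (1993).
- Lemma B.2 is known in substance (Wu and Yang, 2020; Nguyen et al., 2026). We prove it to track the constants.
- Localization resembles iterated expander decomposition (Spielman and Teng, 2011), and uses an entropy bound for random walks in the manner of Benjamini et al. (2015).
- Choosing a spread-out solution so as to cover every planted one is an idea from list-decodable regression (Karmalkar et al., 2019).
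- Theorem 4.6 embeds the quadrature example of Diakonikolas et al. (2017) in a two-view model, then applies the standard low-degree calculation (Kunisky et al., 2019).

## 6 Conclusion

Three conditionally independent views need only exist for a confounded judge model to be learnable efficiently from nearly linear data. Two limitations remain. **(i)** The powers of $B$ are not optimized, so we do not improve CARE's stated dependence on conditioning, and we make no claim of practical efficiency. **(ii)** For unknown views and arbitrary signals, the sample requirement contains $e^{C\sqrt{\log p}}$. We do not know whether this factor can be removed.

---

Appendix A specifies the algorithm. Appendix B lists the standard facts we use and then gives the proofs.

## A Algorithm Details

### A.1 Localization

Set

$$T=\lceil\sqrt{\log p}\,\rceil+14,\qquad \gamma=\frac{B^{-3}}{8T},\qquad q=\lceil\log_2(60pT)\rceil,\qquad h=\Lambda^2,$$

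$$\kappa=\frac{6kqh\,4^{T+1}B^8}{\gamma^2},\qquad m_a=pB^4\Lambda^{-a},\qquad \tau_a=8^{a-T-1}\gamma,\qquad \rho=\frac{2^{-T}\tau_0}{4\kappa q}.$$

We have $\log p\le\Lambda$, and each of $8^T,q,\kappa,1/\gamma,1/\rho$ is at most $\Lambda^C$.

Let $f_a$ soft-threshold the eigenvalues of a symmetric matrix at level $3\tau_a$. Write $A_i$ for row $i$ of $A$. Start from $W_0=\mathbf 1\mathbf 1^\top$. In round $a=0,\dots,T-1$, do the following.

1. From $q+1$ fresh batches of size $\Lambda^Cp$, form sample covariances $\hat\Gamma^{(b)}$ for $b=0,\dots,q$. Put $A^{(b)}=f_a(W_a\circ\hat\Gamma^{(b)})$ and $A=A^{(0)}$.
2. Set
$$\ell_i=\|A_i\|^2+\kappa\sum_{b=1}^q\|A_i-A^{(b)}_i\|^2+m_a/p.$$
Let $P$ be the Markov matrix with $P_{ij}=A_{ij}^2/\ell_i$ for $j\ne i$.
3. Set $H=(I+h(I-P))^{-1}$ and $X_{ij}=\sum_z\sqrt{H_{iz}H_{jz}}$.
4. With $Y=X\circ A$, add the normalized nonzero columns of $Y$ and $Y^2$ to a list $\mathcal L$. Set $W_{a+1}=W_a-X\circ W_a$.

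Output every weighting $\omega_j=\frac1{3k}\sum_{l=1}^{3k}(w^l_j)^2$ with $w^1,\dots,w^{3k}\in\mathcal L$.

### A.2 Denoising and Voting

Given $\omega$ and $\hat\Gamma$, let $\eta=(\alpha/B)^C$ and $\rho'=\eta^5/(16B^2)$. A *Gram mask* is a matrix $W_{ij}=\langle f_i,g_j\rangle$ with all $\|f_i\|,\|g_j\|\le1$. Solve

$$\max_{W,R}\ \sum_{i,j}\omega_i\omega_j\min(W_{ij},\eta)\quad\text{subject to}\quad \begin{cases}W\text{ is a Gram mask with }W_{ij}\ge0,\\ \|R\|_*\le B^2,\quad \|W\circ\hat\Gamma-R\|\le\rho'.\end{cases}\tag{2}$$

Gram masks are the off-diagonal blocks of positive semidefinite matrices with diagonal at most one, so (2) is a semidefinite program. Solving it to inverse-polynomial accuracy changes only the constants below.

Put $\tilde L_{ij}=R_{ij}/W_{ij}$ if $W_{ij}\ge\eta/2$, and $\tilde L_{ij}=0$ otherwise.

To draw a probe, choose $r'$ uniformly from $[k-1]$, indices $i_1,\dots,i_{r'}$ independently from $\omega$, and $c$ uniformly from $[-1,1]^{r'}$. With $\mathrm{sign}(0)=1$, return

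$$v_j=\sqrt{\omega_j}\,\mathrm{sign}(y_j),\qquad\text{where}\quad y=\sum_lc_l\,\tilde L_{i_l}/\sqrt{\omega_{i_l}}.$$

### A.3 Lifting

Split the sample into three batches, and center the data by the mean of the first. Let $N=\binom k2$ and $D'=2N^2D$. Enlarge $\mathcal P$ to

$$\mathcal P'=\Big\{N^{-2}\sum_{l=1}^N\beta_lv_l:\ v_l\in\mathcal P,\ \beta_l\in\{0,\dots,N\}\Big\}.$$

Call a scalar $k$-component Gaussian mixture *bounded* if its means lie in $[-D',D']$ and its common variance lies in $[0,1]$. Call it *regular* if, in addition, its weights and the gaps between its means are at least $1/D'$.

On the second batch, estimate the first $2k$ moments of $\langle v,J\rangle$ for every $v\in\mathcal P'$, using (F3) below. Choose $v$ and a regular mixture $(\hat\pi_s,\hat m_s,\hat\theta)$ to minimize the largest moment discrepancy. The search runs over a $1/n$-net of regular parameters.

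Let $K_\theta=\exp(\theta\partial^2/2)$ act on polynomials. For $\theta\ge0$, this is convolution with $\mathcal N(0,\theta)$. Let $g_s$ be the polynomial of degree below $2k$ with

$$g_s(\hat m_{s'})=\mathbf 1\{s=s'\}/\hat\pi_s,\qquad g_s'(\hat m_{s'})=0\qquad(s'\in[k]).$$

On the third batch, let $\hat\mu_s$ be the estimate (F3) of $\mathbb E[J\cdot(K_{-\hat\theta}g_s)(\langle v,J\rangle)]$. Finally, undo the centering.

## B Proofs

### B.1 Standard Facts

**(F1)** If $W$ is a Gram mask, then $\|W\circ M\|\le\|M\|$ and $\|W\circ M\|_*\le\|M\|_*$. To see this, let $f^z$ and $g^z$ collect the $z$-th coordinates of the vectors $f_i$ and $g_j$. Then $x^\top(W\circ M)y=\sum_z(x\circ f^z)^\top M(y\circ g^z)$. Cauchy–Schwarz gives the first bound, and duality gives the second.

**(F2)** Suppose a centered random vector in $\mathbb R^p$ has sub-Gaussian norm at most $K$, and $n\ge p+x$. With probability $1-Ce^{-x}$, its sample mean has error at most $CK\sqrt{(p+x)/n}$, and its sample covariance has operator-norm error at most $CK^2\sqrt{(p+x)/n}$ (Vershynin, 2018, Chapter 4). This applies to $\xi$ and $J-\mathbb EJ$ with $K\le CB$.

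**(F3)** For any distribution with covariance $V$ and any $n\ge Cx$, a polynomial-time estimator of the mean has error at most $C(\sqrt{\mathrm{tr}(V)/n}+\sqrt{\|V\|x/n})$ with probability $1-e^{-x}$ (Hopkins, 2020).

**(F4)** Suppose $r$ vectors in $\mathbb R^r$ have norm at most $R$, and each is at distance at least $\beta$ from the span of its predecessors. Their matrix has determinant at least $\beta^r$ in absolute value. Its least singular value is therefore at least $\beta^r/(\sqrt rR)^{r-1}$.

**(F5)** By (H2), $\mathrm{tr}\,L=\sum_{s<s'}\pi_s\pi_{s'}\|\mu_s-\mu_{s'}\|^2\le B^2/2$, so $\|\Gamma\|\le B^2$. Moreover, for $u\in\mathcal U$ and any view $G$, there is an $x$ supported on $G$ with $Lx=u$ and $\|x\|\le B^2\|u\|$. Indeed, by (H3) we can choose $x$ with projection $L^+u$ on $\mathcal U$ and $\|x\|\le B\|L^+u\|$.

### B.2 Proof of Proposition 4.1

Let $\hat\Sigma^{(b)}$ be the unobserved sample covariance of the noise in batch $b$. By (F2), with probability at least $19/20$, every batch satisfies

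$$\|\hat\Gamma^{(b)}-\Gamma\|\le\rho,\qquad\|\hat\Sigma^{(b)}-\Sigma\|\le\rho.\tag{3}$$

The matrix $\hat\Gamma^{(b)}-\hat\Sigma^{(b)}$ has rank at most $2k$, so (3) implies $\|\hat\Gamma^{(b)}-\hat\Sigma^{(b)}\|_F^2\le2kB^4$.

The matrix $H$ is the transition kernel of the chain $P$, run for an independent geometric number of steps with mean $h$. Hence $X$ is a Gram mask with entries in $[0,1]$. It follows that $W_a$ has entries in $[0,1]$ and that $\|W_a\circ M\|\le2^a\|M\|$ for every $M$. Put $M_a=W_a\circ\Gamma$.

**Step 1: The masked covariance shrinks.** We claim that under (3),

$$M_a=F_a+E_a\quad\text{with}\quad\|F_a\|_F^2\le m_a,\quad\|E_a\|\le\tau_a.\tag{4}$$

For $a=0$, take $F_0=\Gamma$. Assume (4) in round $a$, and let $\hat M^{(b)}=W_a\circ\hat\Gamma^{(b)}$. Then $\|\hat M^{(b)}-M_a\|\le2^T\rho\le\tau_a$, and so

$$\|M_a-A\|\le4\tau_a.\tag{5}$$

By the definition of soft thresholding and by (4),

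$$\|A^{(b)}\|_F^2+3\tau_a\|A^{(b)}\|_*=\langle A^{(b)},\hat M^{(b)}\rangle\le\sqrt{m_a}\,\|A^{(b)}\|_F+2\tau_a\|A^{(b)}\|_*.$$

Thus $\|A^{(b)}\|_F^2\le m_a$ and $\|A^{(b)}\|_*\le m_a/\tau_a$.

The map $f_a$ is the identity minus the Frobenius projection onto an operator-norm ball, so it is firmly nonexpansive. Therefore

$$\|A-A^{(b)}\|_F^2\le\langle A-A^{(b)},\hat M^{(0)}-\hat M^{(b)}\rangle\le\frac{2m_a}{\tau_a}\cdot2^{T+1}\rho\le\frac{m_a}{\kappa q}.$$

Consequently $\sum_i\ell_i\le3m_a$.

The chain is reversible with respect to $\ell$, and $(I-P)H=(I-H)/h$. Multiply entry $(i,z)$ of this identity by $\ell_i\log H_{iz}$, and sum within each connected component, where $H$ is positive. This gives

$$\frac12\sum_{i,j}A_{ij}^2\sum_z(H_{iz}-H_{jz})\log\frac{H_{iz}}{H_{jz}}=\frac1h\sum_i\ell_i\Big(\log H_{ii}-\sum_zH_{iz}\log H_{iz}\Big)\le\frac{3m_a\log p}h.$$

Since $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$, the left side is at least $4\sum_{i,j}A_{ij}^2(1-X_{ij})$.

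Hence $F_{a+1}=A-X\circ A$ satisfies $\|F_{a+1}\|_F^2\le m_a/\Lambda$. By (5) and (F1), the matrix $E_{a+1}=(M_a-A)-X\circ(M_a-A)$ has norm at most $8\tau_a$. This proves (4).

**Step 2: The walk rarely changes sides.** Fix a view $G$ and a round. Let $c_i(M)$ be the part of row $i$ of $M$ that lies on the side of the cut $(G,G^c)$ opposite to $i$. Put $N^{(b)}=f_a(W_a\circ\hat\Sigma^{(b)})$.

By (H1), changing the sign of $\xi_G$ preserves the law of $\xi$. Masking and thresholding both commute with conjugation by this sign change. So, given the earlier rounds and batch $0$, the vectors $c_i(N^{(b)})$ for $b\ge1$ are independent and symmetrically distributed.

With probability at least $1-2^{-q}$, some $b$ therefore has $\langle c_i(A),c_i(N^{(b)})\rangle\le0$. For that $b$,

$$\|c_i(A)\|\le\|A_i-N^{(b)}_i\|.$$

By a union bound, such a $b$ exists for all rows, views and rounds with probability at least $19/20$. From now on we assume this event and (3). The rest of the proof is deterministic.

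We obtain

$$\|c_i(A)\|^2\le\frac{2\ell_i}\kappa+e_i,\qquad e_i:=2\sum_{b=1}^q\|A^{(b)}_i-N^{(b)}_i\|^2.$$

Since $f_a$ is nonexpansive in Frobenius norm, $\sum_ie_i\le4kqB^4$.

Let $\nu$ be a measure of mass at most one, supported on one side of the cut, with $\nu\le\ell/\kappa$. Stationarity of $\ell$ gives $\nu P^s\le\ell/\kappa$ for all $s$. The mass that crosses the cut in any one step is thus

$$\sum_i(\nu P^s)_i\frac{\|c_i(A)\|^2}{\ell_i}\le\frac{2+4kqB^4}\kappa.$$

The walk takes $h$ steps on average. So the mass of $\nu H$ on the opposite side is at most

$$\delta:=6kqB^4h/\kappa=\gamma^2/(4^{T+1}B^4).\tag{6}$$

**Step 3: The signal is recorded when it is masked.** Fix a unit vector $u\in\mathcal U$ and a view $G$, and put $y=u_G/\|u_G\|$. Apply (F5) to another view. Together with (H1) and (H3), this gives a unit vector $x$ supported on $G^c$ with $y^\top\Gamma x\ge B^{-3}$.

On the other hand, $m_T\le B^{-10}$, so (4) gives $y^\top M_Tx\le B^{-3}/2$. Since $M_a-M_{a+1}=X\circ M_a$, some round satisfies

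$$y^\top(X\circ M_a)x\ge4\gamma.$$

In that round, write $x=x'+x''$, where $x'$ keeps the coordinates with $x_i^2>\ell_i/\kappa$. Write $y=y'+y''$ in the same way. The $\ell$-mass of the support of $x'$ is at most $\kappa$, and the same holds for $y'$.

With $\psi^z_i=\sqrt{H_{iz}}$, we have

$$y''^\top(X\circ M_a)x''=\sum_z(y''\circ\psi^z)^\top M_a(x''\circ\psi^z).$$

Step 2 gives

$$\sum_{z\in G}\|x''\circ\psi^z\|^2\le\delta,\qquad\sum_{z\notin G}\|y''\circ\psi^z\|^2\le\delta.$$

The corresponding sums over all $z$ are at most one. By Cauchy–Schwarz and (6),

$$|y''^\top(X\circ M_a)x''|\le2\|M_a\|\sqrt\delta\le\gamma.$$

In the two remaining terms, replacing $M_a$ by $A$ costs at most $8\tau_a\le\gamma$, by (5). Hence

$$y''^\top Yx'\ge\gamma\qquad\text{or}\qquad y'^\top Yx\ge\gamma.$$

In the first case, sum over $i$ in the support of $x'$. We have $\sum_i\langle y'',Y_i\rangle^2\ge\gamma^2$ and $\sum_i\|Y_i\|^2\le\sum_i\ell_i\le\kappa$. So some normalized column $w$ of $Y$ has $|\langle w,y''\rangle|\ge\gamma/\sqrt\kappa$.

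In the second case, $y'^\top Y^2y'\ge\gamma^2$. The columns of $Y^2$ in the support of $y'$ have total squared norm at most $\|Y\|^2\kappa$, and $\|Y\|\le\|A\|\le\Lambda^C$. The same argument gives a normalized column $w$ of $Y^2$ with $|\langle w,y'\rangle|\ge\Lambda^{-C}$.

In both cases, some $w\in\mathcal L$ satisfies

$$\sum_{j\in G}|w_j||u_j|\ge\Lambda^{-C}.\tag{7}$$

**Step 4: One weighting serves all directions.** Fix $G$. For $l=1,\dots,r$, choose a unit vector $u^l\in\mathcal U$ orthogonal to $\tilde w^1,\dots,\tilde w^{l-1}$. Take $w^l$ from (7), and define

$$\tilde w^l_j=\mathbf 1\{j\in G\}\,|w^l_j|\,\mathrm{sign}(u^l_j).$$

The projections of the $\tilde w^l$ on $\mathcal U$ satisfy (F4) with $R=1$ and $\beta=\Lambda^{-C}$. Thus every unit $u\in\mathcal U$ has

$$\max_l\sum_{j\in G}|w^l_j||u_j|\ge\max_l|\langle\tilde w^l,u\rangle|\ge\Lambda^{-C}.$$

Collect these $3r$ vectors over the three views, and repeat some of them to obtain $3k$. The resulting $\omega$ satisfies $\sqrt{\omega_j}\ge|w^l_j|/\sqrt{3k}$, so it is $\Lambda^{-C}$-adapted. Finally, $|\mathcal L|\le2pT$, which bounds the number of weightings. ∎

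### B.3 Proof of Proposition 4.2

Call a pair $(i,j)$ *bad* if $|\tilde L_{ij}-L_{ij}|>\eta\sqrt{\omega_i\omega_j}$.

**Lemma B.1.** *For every set $G$ with $\|(\hat\Gamma-L)_{G,G^c}\|\le\rho'$, the bad pairs in $G\times G^c$ have $\omega\otimes\omega$-measure at most $3\eta$.*

*Proof.* Let $W^*$ be the indicator of $G\times G^c$. Then $(W^*,W^*\circ L)$ is feasible in (2). Mix it, with weight $\eta$, into the optimizer $(W,R)$.

On $G\times G^c$, each term $\min(W_{ij},\eta)$ rises to $\eta$. Elsewhere each term falls by at most $\eta^2$. Optimality gives

$$\sum_{G\times G^c}\omega_i\omega_j(\eta-W_{ij})_+\le\eta^2.$$

So the pairs in $G\times G^c$ with $W_{ij}<\eta/2$ have measure at most $2\eta$.

Next, let $E=(R-W\circ L)_{G,G^c}$. By (F1) and the constraints, $\|E\|\le2\rho'$ and $\|E\|_*\le2B^2$. Hence $\|E\|_F^2\le4B^2\rho'=\eta^5/4$.

A bad pair with $W_{ij}\ge\eta/2$ has $E_{ij}^2>\eta^4\omega_i\omega_j/4$. These pairs therefore have measure at most $\eta$. ∎

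Now fix $d=\mu_s-\mu_{s'}$, and write $|d|_S=\sum_{j\in S}\sqrt{\omega_j}|d_j|$. Let $G$ be the view that minimizes $|d|_G$. Because $G^c$ consists of two views and $\omega$ is adapted,

$$|d|_{G^c}-|d|_G\ge\alpha/B.\tag{8}$$

This is the only place where the third view is used.

**Step 1: The sampled rows span the signal.** Call $i\in G$ a *bad row* if its bad partners in $G^c$ have $\omega$-measure above $\sqrt\eta$. By Lemma B.1, the bad rows have measure at most $3\sqrt\eta$.

Let the columns of $O$ be an orthonormal basis of $\mathcal U$. For $i\sim\omega$, put $z_i=O^\top e_i/\sqrt{\omega_i}$, where $e_i$ is the $i$-th coordinate vector. For any unit $g\in\mathbb R^r$,

$$\mathbb E\big[\mathbf 1_G(i)\,|\langle z_i,g\rangle|\big]\ge\alpha,\qquad\mathbb E\langle z_i,g\rangle^2\le1,\qquad\mathbb E\|z_i\|^2\le r.$$

By Paley–Zygmund, with probability at least $\alpha^2/4$ we have both $i\in G$ and $|\langle z_i,g\rangle|\ge\alpha/2$. Take $3\sqrt\eta\le\alpha^2/16$. Excluding bad rows and rows with $\|z_i\|^2>16r/\alpha^2$ then leaves probability at least $\alpha^2/8$.

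Apply this successively, with $g$ orthogonal to the vectors already drawn. With probability at least $(\alpha^2/8)^r/k$, the following all hold:

- $r'=r$;
- every sampled row lies in $G$ and is not bad;
- the matrix $[z_{i_1},\dots,z_{i_r}]$ and its inverse have norm at most $(B/\alpha)^C$, by (F4).

**Step 2: The coefficients select $d$.** The noiseless version of $y$ is $y^0=LO\sum_lc_lz_{i_l}$. Since $\|L^+d\|\le B^2$, some $c^*$ with $\|c^*\|\le M:=(B/\alpha)^C$ gives $y^0=d$.

The probe is unchanged by a positive scaling of $c$, so we may treat $c$ as uniform on $[-2M,2M]^r$. With probability at least $(\alpha/B)^C$, it is close enough to $c^*$ that

$$\|y^0-d\|\le\alpha/(8B).$$

Neither $M$ nor these probabilities depend on $\eta$.

**Step 3: The other two views outvote $G$.** Let $F\subseteq G^c$ contain the bad partners of the sampled rows. Then $\omega(F)\le r\sqrt\eta$. For $j\in G^c\setminus F$,

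$$|y_j-y_j^0|\le2rM\eta\sqrt{\omega_j}.$$

On $G^c\setminus F$, use $\mathrm{sign}(y_j)d_j\ge|d_j|-2|y_j-d_j|$. On $G\cup F$, use $\mathrm{sign}(y_j)d_j\ge-|d_j|$. With (8) and Cauchy–Schwarz,

$$\langle v,d\rangle\ge\frac\alpha B-2B(r\sqrt\eta)^{1/2}-\frac\alpha{4B}-4rM\eta.$$

This is at least $\alpha/(2B)$ once the exponent in $\eta=(\alpha/B)^C$ is large enough. ∎

### B.4 Proof of Proposition 4.3

**Lemma B.2.** *Suppose the first $2k$ moments of a regular mixture $(\pi,m,\theta)$ and a bounded mixture $(\bar\pi,\bar m,\bar\theta)$ differ by at most $e\le D^{-C}$. Then, after a permutation, their parameters differ by at most $D^Ce$.*

*Proof.* Deconvolve both mixtures by the smaller variance. This multiplies the discrepancy by at most $C$. Put

$$\Delta=|\theta-\bar\theta|,\qquad P(x)=\prod_s(x-m_s),\qquad R(x)=\prod_s(x-\bar m_s).$$

Let $g$ be standard normal. Equivalence of norms on polynomials in $g$ gives, for $\deg f\le k$,

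$$\mathbb Ef(x+\sqrt\Delta\,g)^2\ge C^{-1}\big(f(x)^2+\Delta f'(x)^2\big).$$

Suppose $\theta\ge\bar\theta$. Comparing the expectations of $R^2$ gives $R(m_s)^2+\Delta R'(m_s)^2\le D^Ce$ for all $s$. The polynomial $R-P$ has degree below $k$ and is at most $D^C\sqrt e$ in absolute value at $k$ separated points. By interpolation, $|R'(m_s)|\ge|P'(m_s)|/2\ge D^{-C}$. Thus $\Delta\le D^Ce$.

Suppose $\theta<\bar\theta$. Comparing the expectations of $P^2$ gives $\Delta\sum_s\bar\pi_s(P^2+P'^2)(\bar m_s)\le D^Ce$. Separation gives $P^2+P'^2\ge D^{-C}$ on $[-D',D']$, because $|P'|$ is bounded below near the roots and $|P|$ is bounded below away from them. Again $\Delta\le D^Ce$.

The first $2k$ moments of the two mixing measures therefore differ by at most $D^Ce$. Comparing the expectations of $R(x)\prod_{s'\ne s}(x-m_{s'})$ gives $|R(m_s)|\le D^Ce$.

So each $m_s$ has a root of $R$ within distance $1/(4D')$. These roots are distinct, and we label them $\bar m_s$. The other factors of $R(m_s)$ have size at least $1/(2D')$, which gives $|m_s-\bar m_s|\le D^Ce$. Comparing the expectations of the Lagrange polynomials at the nodes $m_s$ gives the bound on the weights. ∎

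We now prove the proposition. By (F2), after centering we have $\|\mu_s\|\le B+1$ for all $s$, except with probability $\varepsilon/3$. Vectors in $\mathcal P'$ have norm at most one, so all the projected mixtures are bounded.

**Step 1: Some projection is regular.** For the $l$-th mean difference $d_l$, choose $v_l\in\mathcal P$ with $|\langle v_l,d_l\rangle|\ge1/D$. Draw the coefficients $\beta_l$ uniformly from $\{0,\dots,N\}$.

Given the other coefficients, at most one value of $\beta_l$ makes $|\langle\sum_{l'}\beta_{l'}v_{l'},d_l\rangle|<1/(2D)$. The total failure probability is at most $N/(N+1)<1$. Thus some element of $\mathcal P'$ gives a regular mixture.

**Step 2: The selected fit is accurate.** We have $\log|\mathcal P'|\le Ct'$. By (F3) and a union bound, except with probability $\varepsilon/3$, every moment estimate has error at most $e=D^C\sqrt{t'/n}$.

By Step 1, the minimized discrepancy is at most $2e$, including the error of the net. So the fitted moments are within $3e$ of the true moments along the selected $v$. Apply Lemma B.2, with the fit as the regular mixture. After a permutation, $(\hat\pi_s,\hat m_s,\hat\theta)$ is within $D^Ce$ of

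$$(\pi_s,m_s,\theta)=(\pi_s,\langle v,\mu_s\rangle,v^\top\Sigma v).$$

This proves the bound on the weights.

**Step 3: The means.** Put $f_s=K_{-\hat\theta}g_s$, whose coefficients are at most $D^C$. Gaussian integration by parts gives

$$\mathbb E[Jf_s(\langle v,J\rangle)]=\sum_{s'}\pi_{s'}\Big[\mu_{s'}\,(K_{\theta-\hat\theta}g_s)(m_{s'})+\Sigma v\,(K_{\theta-\hat\theta}g_s)'(m_{s'})\Big].$$

By Step 2 and the interpolation conditions, this vector is within $D^Ce$ of $\mu_s$.

For every unit $x$, Cauchy–Schwarz gives $\mathbb E[\langle x,J\rangle^2f_s(\langle v,J\rangle)^2]\le D^C$. Hence (F3) bounds the sampling error by $D^C\sqrt{(p+t')/n}$ for all $s$, except with probability $\varepsilon/3$.

The net has dimension $2k$, so the running time is $(np|\mathcal P|)^C$. ∎

### B.5 Proof of Theorem 4.4

Let $\alpha=\Lambda^{-C}$ be as in Proposition 4.1. One *trial* runs localization, forms $\hat\Gamma$ from $\Lambda^Cp$ further samples, and draws $\Lambda^C$ probes for each returned weighting.

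By (H1), $(\hat\Gamma-L)_{G,G^c}=(\hat\Gamma-\Gamma)_{G,G^c}$. So (F2) and Propositions 4.1 and 4.2 show that a trial yields a $\Lambda^C$-separating list with probability at least $1/2$.

Use a third of the data for $O(t)$ independent trials, and pool their lists. The pooled list has size at most $(p\Lambda)^Ct$. It is $\Lambda^C$-separating except with probability $\varepsilon/3$.

Apply Proposition 4.3 to the second third. If $n\ge\Lambda^Cpt$ with $C$ large enough, every mean is estimated to within $1/(8B)$, except with probability $\varepsilon/3$. For an estimated difference $\hat d$ and the true difference $d$,

$$\langle\hat d/\|\hat d\|,d\rangle\ge\|d\|-2\|\hat d-d\|\ge1/(2B).$$

The normalized estimated differences thus form a $2B$-separating list of size $\binom k2$. Applying Proposition 4.3 to this list and the last third of the data gives (1). Every step takes time $(np)^C$. ∎

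### B.6 Proof of Theorem 4.5

By (F2) and the weakened form of (H1), half of the sample gives $\|(\hat\Gamma-L)_{G,G^c}\|\le B^{-C_1}$ for all views, except with probability $\varepsilon/3$. Here $C_1$ can be any prescribed constant, provided $C$ is large enough.

**Case 1.** The uniform weighting is $1/B$-adapted. By Proposition 4.2, a list of $B^Ct$ probes is $2B^2$-separating, except with probability $\varepsilon/3$.

**Case 2.** Let $\Pi$ project onto the top $k$ left singular vectors of $\hat\Gamma_{G_1,G_2}$, or onto all of them if there are fewer. Since $L$ has rank below $k$,

$$\|(I-\Pi)L_{G_1,G_2}\|\le2B^{-C_1}.$$

By (F5), each mean difference satisfies $d_{G_1}=L_{G_1,G_2}x$ with $\|x\|\le B^3$. Also $\|d_{G_1}\|\ge B^{-2}$. For $C_1\ge7$, it follows that $\|\Pi d_{G_1}\|\ge B^{-2}/2$. The singular vectors, extended by zeros, are therefore $2\sqrt kB^2$-separating.

In both cases, Proposition 4.3 applied to the other half of the sample gives (1). ∎

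### B.7 Proof of Theorem 4.6

Let $U$ have the $k$-point Gauss–Hermite law, whose first $2k-1$ moments are those of $\mathcal N(0,1)$. Draw $s$ uniformly from the vectors in $\{\pm1\}^p$ with sum zero. Set

$$J=\frac{U}{\sqrt{2p}}\,s+\xi,\qquad\Sigma=I-\frac{\mathbf 1\mathbf 1^\top+ss^\top}{2p}.$$

Then $\frac12I\preceq\Sigma\preceq I$, and $\Sigma_{ij}=0$ whenever $s_i\ne s_j$. The two sign classes are thus views. Since $L=ss^\top/(2p)$, the conditioning, informativeness and spread conditions all hold. The total covariance is $\Gamma_0=I-\mathbf 1\mathbf 1^\top/(2p)$ for every $s$.

Whitening by $\Gamma_0^{-1/2}$ preserves polynomial degree and fixes $s$. After whitening, an observation is standard Gaussian on $s^\perp$. Its independent component along $s$ has the law of $(U+g)/\sqrt2$, with $g$ standard normal.

Let $h_j$ be the orthonormal Hermite polynomials. The Hermite coefficients of this law are $c_j=2^{-j/2}\mathbb Eh_j(U)$, and they vanish for $1\le j<2k$. Cramér's inequality $|h_j(x)|\le2e^{x^2/4}$ gives $\sum_jc_j^2\le C$.

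Let $\varrho=\langle s,s'\rangle/p$ for two independent draws. Hoeffding's inequality for sampling without replacement gives $\Pr(|\varrho|\ge x)\le2e^{-px^2/4}$. Hence $\mathbb E\varrho^{2m}\le2(4m/p)^m$.

Expand in the Hermite basis of the null law. By Cauchy–Schwarz, $(\mathbb E_1F-\mathbb E_0F)^2/\mathrm{Var}_0(F)$ is at most

$$\mathbb E\sum_{0<j_1+\dots+j_n\le D}\ \prod_{i=1}^nc_{j_i}^2\varrho^{j_i}.$$

Group the terms by the number $m$ of nonzero indices, and use $\binom nm\le(en/m)^m$. The sum is at most

$$\sum_{m=1}^D\binom nmC^m\,\mathbb E\varrho^{2km}\le\sum_{m=1}^D\Big(\frac{Cn\,m^{k-1}}{p^k}\Big)^m\le2\vartheta.\qquad∎$$
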